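\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Peskun's ordering without a variance]{Peskun's ordering for functions with unbounded stationary variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two reversible Markov chain Monte Carlo methods on the same integrand, which need not have a finite variance. If their Dirichlet forms satisfy $a^{-1}\cE\le\wt\cE\le b\,\cE$, then for $1\le p<2$ the $p$-mean error of the second method is at most $a^{1/2}b^{1/p-1/2}$ times that of the first. For runs of exponentially distributed length this factor is the best possible. For the usual average it is correct up to an absolute constant, provided that the first kernel is positive. No spectral gap is needed. This determines exactly how far Peskun's theorem fails for $p<2$. For integrands that are bounded below and chains with a spectral gap we show that the dependence on $b$ disappears, and that Peskun's ordering orders the scales of stable limits.
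\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a probability measure on a measurable space $G$, and let $(X_j)_{j\in\N}$ be a stationary Markov chain whose transition kernel $K$ is reversible with respect to $\pi$. Markov chain Monte Carlo (MCMC) estimates $\E_\pi(f)=\int_G f\dint\pi$ by
\[
S_n(f)=\frac1n\sum_{j=1}^n f(X_j).
\]
If $f$ has a singularity or $\pi$ has heavy tails, the variance of $f$ may be infinite. The quality of the estimate is then measured by
\[
e_p(S_n,f)=\big(\E\abs{S_n(f)-\E_\pi(f)}^p\big)^{1/p},\qquad 1\le p<2 .
\]

Rudolf and Schweizer \cite{RS15} bounded the absolute mean error $e_1$ on the unit ball of $L_p=L_p(\pi)$. They obtained the optimal order $n^{1/p-1}$ for reversible uniformly ergodic chains, and almost this order under a spectral gap. Hofstadler \cite{Ho25} removed the remaining loss. Stable limit theorems can be found in \cite{CM14,JKO09}. Recently, Brown, Rosenthal and Zhou \cite{BRZ26} characterized the integrable functions that satisfy a central limit theorem at rate $\sqrt n$.

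These results concern a single chain. We ask a different question: \emph{given two chains and an integrand of infinite variance, which chain has the smaller error?}

For $f\in L_2$ the standard answer is the theorem of Peskun \cite{Pe73} and Tierney \cite{Ti98}: the chain with the larger Dirichlet form has the smaller asymptotic variance. Quantitative versions are given in \cite{CPS90,LR13}, a nonreversible version in \cite{AL21}, and a version for large deviation rates in \cite{RBS16}. The bounds of \cite{RS15} point in the same direction, since they improve with the spectral gap. But they describe the worst integrand in a ball, and we know of no result that compares the errors $e_p$, $p<2$, of a given integrand through the Dirichlet forms of the two chains.

Our answer has three parts.
\begin{itemize}
\item Chains with comparable Dirichlet forms have comparable errors, for every integrand and every run length. We find the optimal factor. It does not depend on the speed of mixing.
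\item A larger Dirichlet form can be harmful. Enlarging it by at most a factor $b$ can enlarge the error by $b^{1/p-1/2}$, and not by more. In particular, a slow chain with nonnegative autocorrelations can be far better than independent sampling.
\item Under a spectral gap, this effect persists as $n\to\infty$ only for integrands that are unbounded in both directions. For the others, Peskun's theorem holds up to an absolute constant and a term of order $1/n$, and it holds exactly for stable limits.
\end{itemize}

The proofs in \cite{RS15,Ho25} interpolate operator norms, which loses track of the individual integrand. We show instead that, after the run length is randomized, the real part of the characteristic function of the error is given by a quadratic minimum problem. The Dirichlet form enters this problem twice, once directly and once through its inverse. This produces the two factors in the comparison.

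Several ingredients are borrowed. Passing to an exponential time is Kac's method, see \cite{FP99}, and characteristic functions at geometric times are also used in \cite{BRZ26}. The conversion of a complex symmetric equation into a real minimum problem is due to Cherkaev and Gibiansky \cite{CG94}. A related principle for nonreversible chains appears in \cite{GL14}.

\section{Main results}

Let $\ip{\cdot}{\cdot}$ be the inner product of $L_2$ and let $Pu(x)=\int_G u(y)K(x,\mathrm{d}y)$. The Dirichlet form and the spectral gap are
\[
\cE(u)=\ip{u}{(I-P)u},\qquad \gap(P)=1-\norm{P-\E_\pi}_{L_2\to L_2}.
\]
We call $K$ \emph{positive} if $\ip{u}{Pu}\ge0$ for all $u\in L_2$. Lazy chains are positive. So are random scan Gibbs samplers, hit-and-run and the simple slice sampler, see \cite{RU13}.

A tilde marks the quantities that belong to a second kernel $\wt K$, also reversible with respect to $\pi$. Peskun's condition, that $\wt K(x,\cdot)\ge K(x,\cdot)$ outside $\{x\}$ for all $x$, implies $\cE\le\wt\cE$.

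The sharp form of our result concerns a smoothed error. Put $g=f-\E_\pi(f)$. Let $N$ be geometric on $\N=\{1,2,\dots\}$ with mean $n$, and let $T_1,T_2,\dots$ be exponential with mean one. These variables are independent of each other and of the chain. Define
\[
W_n=\frac1n\sum_{j=1}^N T_j\,g(X_j),\qquad r_p(n,f)=\big(\E\abs{W_n}^p\big)^{1/p}.
\]
This amounts to running the chain in continuous time, for an exponential time with mean $n$. For $p\in[1,2)$, $f\in L_p$ and $n\in\N$ we show in Lemma~\ref{lem:transfer} that
\begin{equation}\label{eq:transfer}
e_p(S_n,f)\le5\,r_p(n,f),\qquad\text{and}\qquad r_p(n,f)\le50\,e_p(S_n,f)\ \text{ if $K$ is positive.}
\end{equation}
We have not tried to optimize these two constants.

\begin{theorem}\label{thm:main}
Let $K$ and $\wt K$ be reversible with respect to $\pi$. Assume that for some $a,b\ge1$
\begin{equation}\label{eq:ab}
a^{-1}\cE(u)\le\wt\cE(u)\le b\,\cE(u),\qquad u\in L_2 .
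\end{equation}
Then, for $p\in[1,2)$, $f\in L_p$ and $n\in\N$,
\begin{equation}\label{eq:main}
\wt r_p(n,f)\le a^{1/2}\,b^{1/p-1/2}\,r_p(n,f).
\end{equation}
If $K$ is positive, then also
\begin{equation}\label{eq:mainfixed}
\wt e_p(S_n,f)\le250\,a^{1/2}\,b^{1/p-1/2}\,e_p(S_n,f).
\end{equation}
For all $a$, $b$ and $p$ the factor in \eqref{eq:main} is the smallest possible, and the factor in \eqref{eq:mainfixed} is the smallest possible up to an absolute constant. This is already so for positive uniformly ergodic kernels on three states.
\end{theorem}

As $p\to2$ the number $b$ drops out, and we are left with the factor $a^{1/2}$ known from the comparison of variances. For $p=1$ the factor is $\sqrt{ab}$. Thus speeding a chain up can increase the absolute mean error as much as slowing it down.

Every two-sided comparison of Dirichlet forms now applies to integrands of infinite variance. For example, the Metropolis acceptance probability $\min\{1,t\}$ lies between once and twice Barker's acceptance probability $t/(1+t)$. Hence, for any target and any common proposal,
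\[
2^{-1/2}\,r_p^{\rm Barker}(n,f)\le r_p^{\rm Metropolis}(n,f)\le2^{1/p-1/2}\,r_p^{\rm Barker}(n,f).
\]
For asymptotic variances such a comparison was proved in \cite{LR13}.

Positivity cannot be omitted in \eqref{eq:mainfixed}: the chain that alternates between two states has error zero for even $n$. Upper bounds carry over to an initial distribution $\nu$ and a burn-in $n_0$ as in \cite{Ho25}. Indeed, by H\"older's inequality the absolute mean error is then at most $\norm{\mathrm{d}(\nu P^{n_0})/\mathrm{d}\pi}_{p/(p-1)}\,e_p(S_n,f)$.

The failure of Peskun's theorem also occurs for a standard algorithm, and it can persist for a fixed integrand as $n\to\infty$. Let $e_p^{\rm iid}$ denote the error of independent sampling from $\pi$. Among positive kernels, independent sampling has the largest Dirichlet form, and it has the smallest mean square error for every $f\in L_2$.

\begin{proposition}\label{prop:ex}
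\begin{enumerate}
\item[(i)] Let $G=\R^d$, and let $K$ be reversible and positive with $K(x,A)=K(x,-A)$ for all $x$ and $A$. Then, for $p\in[1,2)$, every odd $f\in L_p$ and every even $n$,
\[
e_p(S_n,f)\le e_p^{\rm iid}(S_n,f).
\]
\item[(ii)] Let $\pi$ be a symmetric $\alpha$-stable law on $\R$ with $\alpha\in(1,2)$. Let $f(x)=x$, $\gamma\in(0,1)$ and
\[
K(x,\cdot)=\gamma\,\pi+\tfrac{1-\gamma}{2}\,(\delta_x+\delta_{-x}).
\]
Then $K$ is reversible, positive and uniformly ergodic, $\gap(P)=\gamma$, and for $p\in[1,\alpha)$ and all $n$
\[
e_p(S_n,f)\le(\gamma+1/n)^{1/\alpha-1/2}\;e_p^{\rm iid}(S_n,f).
\]
\end{enumerate}
\end{proposition}

Part (i) applies to the simple slice sampler for any even density, because its level sets are symmetric. Part (ii) shows the mechanism. The slow chain visits the tails rarely but stays there for long, and the large values collected during one visit partly cancel.

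Such cancellation is impossible if $f$ is bounded below, as are the two motivating examples $\abs{x}^{-d/2}$ and $x_d^2$ of \cite{RS15}. For such $f$ we assume that there is an $\eta\in[0,\infty)$ with
\begin{equation}\label{eq:eta}
\int_G(\E_\pi(f)-f)\,u^2\dint\pi\le\eta\,\cE(u)\qquad\text{for all $u\in L_2$ with $\E_\pi(u)=0$}.
\end{equation}
If $\gap(P)>0$, this holds with $\eta=(\E_\pi(f)-\inf f)/\gap(P)$.

\begin{theorem}\label{thm:onesided}
Let $K$ and $\wt K$ be reversible with respect to $\pi$, with $\cE\le\wt\cE$. Let $f\in L_1$ be bounded below and satisfy \eqref{eq:eta}.
\begin{enumerate}
\item[(i)] For $n\ge2$,
\[
\wt r_1(n,f)\le2\,r_1(n,f)+\frac{2\eta}{n-1}.
\]
If $K$ is positive, then $\wt e_1(S_n,f)\le500\,e_1(S_n,f)+10\eta/(n-1)$.
\item[(ii)] Let $K$ be positive, let $\alpha\in(1,2]$, and let $Y$ be the stable variable with $\E e^{-sY}=\exp(s^\alpha)$ for $s\ge0$. Let $(d_n)$ be regularly varying with index $1/\alpha$. If, for some $\sigma,\wt\sigma\ge0$,
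\[
\frac1{d_n}\sum_{j=1}^ng(X_j)\to\sigma Y\qquad\text{and}\qquad\frac1{d_n}\sum_{j=1}^ng(\wt X_j)\to\wt\sigma Y
\]
in distribution, then $\wt\sigma\le\sigma$.
\end{enumerate}
\end{theorem}

The term with $\eta$ is of higher order, since $r_1(n,f)\ge\norm{g}_1/\sqrt{2n}$ by \eqref{eq:lower} below. It cannot be omitted, since the integrand that shows the sharpness of Theorem~\ref{thm:main} is bounded. We do not know the best constant in place of the factor $2$. Part (ii) is the exact analogue of Peskun's theorem, with the scale of the stable limit in the role of the asymptotic standard deviation.

\section{Auxiliary results and proofs}

We write $z=1-1/n$, so that $\Prob(N=k)=z^{k-1}/n$, and
\[
Z_k=\sum_{j=1}^kg(X_j),\qquad H=I+(n-1)(I-P)=n(I-zP).
\]
The operator $H$ is self-adjoint, $I\le H\le2nI$ and $H1=1$. A function also stands for the operator of multiplication by it, and $\cD=\{u\in L_2: gu\in L_2\}$. Operators are extended to complex functions where needed. The symbol $\norm{\cdot}_p$ is used for random variables too. The standard facts \eqref{eq:fourier}--\eqref{eq:khintchine} and the constant $\kappa_p$ are given in the appendix.

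\subsection{Proof of Theorem~\ref{thm:main}}
The proof rests on an exact formula for $r_p$. Two lemmas then establish \eqref{eq:transfer}.

\begin{proposition}\label{prop:formula}
Let $K$ be reversible, $p\in[1,2)$ and $f\in L_p$. For $s>0$ put
\[
J(s)=\inf_{w\in\cD}\Big\{\ip{1-w}{H(1-w)}+s^2\ip{gw}{H^{-1}(gw)}\Big\}.
\]
Then $J(s)=1-\E\cos(sW_n)$, and therefore
\begin{equation}\label{eq:formula}
r_p(n,f)^p=\frac1{\kappa_p}\int_0^\infty J(s)\,\frac{\mathrm{d}s}{s^{1+p}} .
\end{equation}
\end{proposition}

One may read $w$ as a soft truncation of $g$. The first term is the cost of truncating, which grows with the Dirichlet form. The second term is a discounted variance of what remains, which decreases with the Dirichlet form.

\begin{proof}
Let $D=(1+isg/n)^{-1}$, so that $\abs{D}\le1$, and let
\[
\psi=\frac1n\sum_{k\ge1}(zDP)^{k-1}D .
\]
Integrating out the $T_j$ gives
\[
\E e^{-isW_n}=\E\prod_{j=1}^ND(X_j)=\E_\pi(\psi).
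\]
The function $\psi$ is bounded and satisfies $\psi=D(zP\psi+1/n)$. Multiplying by $n+isg$, we see that $g\psi$ is square integrable and
\begin{equation}\label{eq:resolvent}
(H+isg)\psi=1 .
\end{equation}
Write $\psi=u+iv$ with real $u,v\in\cD$. The real and imaginary parts of \eqref{eq:resolvent} are $H(1-u)=-sgv$ and $v=-sH^{-1}(gu)$. Hence
\begin{equation}\label{eq:euler}
\ip{h}{H(1-u)}=s^2\ip{gh}{H^{-1}(gu)},\qquad h\in\cD .
\end{equation}
Let $\Phi(w)$ be the expression minimized in $J(s)$. By \eqref{eq:euler}, for $h\in\cD$,
\[
\Phi(u+h)=\Phi(u)+\ip{h}{Hh}+s^2\ip{gh}{H^{-1}(gh)}\ge\Phi(u).
\]
So $u$ is a minimizer. Taking $h=u$ in \eqref{eq:euler}, we obtain
\[
J(s)=\Phi(u)=\ip{1}{H(1-u)}=1-\E_\pi(u)=1-\E\cos(sW_n).
\]
Now \eqref{eq:formula} follows from \eqref{eq:fourier}.
\end{proof}

If we use $I\le H\le2nI$ and minimize pointwise, we find $J(s)\ge\E_\pi\big(s^2g^2/(2n+s^2g^2)\big)$. Since $\kappa_1=\int_0^\infty(1+t^2)^{-1}\dint t$, this gives
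\begin{equation}\label{eq:lower}
r_1(n,f)\ge\norm{g}_1/\sqrt{2n}.
\end{equation}

Let $\eps_1,\eps_2,\dots$ be independent symmetric signs, independent of everything else. Put
\[
Z_k'=\sum_{j=1}^k\eps_j\,g(X_j),\qquad V=\Big(\sum_{j=1}^Ng(X_j)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:signs}
Let $K$ be reversible and positive. Then $\E\cos(sZ_N)\le\E\cos(sZ_N')$ for all $s$. Consequently $\norm{V}_p\le\sqrt2\,\norm{Z_N}_p$ for $p\in[1,2)$.
\end{lemma}

\begin{proof}
Define the self-adjoint operators $A=P^{1/2}\cos(sg)P^{1/2}$ and $A'=P^{1/2}\sin(sg)P^{1/2}$. Both $A$ and $A+iA'$ are contractions. Since $P^{1/2}1=1$,
\begin{equation}\label{eq:AA}
\E e^{isZ_k}=\E_\pi\big((A+iA')^k1\big),\qquad\E\cos(sZ_k')=\ip{1}{A^k1}.
\end{equation}
Let $F=I-zA\ge I/n$, $y=F^{-1/2}1$ and $L=zF^{-1/2}A'F^{-1/2}$. Then $I-z(A+iA')=F^{1/2}(I-iL)F^{1/2}$, and so
\begin{align*}
\sum_{k\ge0}z^k\,\E\cos(sZ_k)&=\operatorname{Re}\ip{y}{(I-iL)^{-1}y}=\ip{y}{(I+L^2)^{-1}y}\\
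&\le\ip{y}{y}=\sum_{k\ge0}z^k\,\E\cos(sZ_k').
\end{align*}
The terms with $k=0$ agree. This proves the first claim for $n\ge2$, and for $n=1$ it is an equality. By \eqref{eq:fourier} we get $\norm{Z_N'}_p\le\norm{Z_N}_p$. Finally, \eqref{eq:khintchine}, applied conditionally on $N$ and the chain, gives $\norm{V}_p\le\sqrt2\,\norm{Z_N'}_p$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $K$ be reversible, $p\in[1,2)$, $f\in L_p$ and $n\in\N$. Then \eqref{eq:transfer} holds.
\end{lemma}

\begin{proof}
Given $N$ and the chain, $nW_n$ has mean $Z_N$ and variance $V^2$. By Jensen's inequality,
\begin{equation}\label{eq:WZ}
\norm{Z_N}_p\le n\,r_p(n,f)\le\norm{Z_N}_p+\norm{V}_p .
\end{equation}
For $n=1$ we have $Z_N=Z_n$. For $n\ge2$, the variable $n+N$ has the law of $N$ conditioned on the event $\{N>n\}$, which has probability $z^n\ge1/4$. By stationarity,
\[
\norm{Z_n}_p\le\norm{Z_{n+N}}_p+\norm{Z_{n+N}-Z_n}_p\le5\,\norm{Z_N}_p .
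\]
This proves the first inequality in \eqref{eq:transfer}.

For the second one we bound the shorter sums in terms of $\delta=\norm{Z_n}_p$. Let
\[
U_m=\frac12\sum_{j=1}^m\big(g(X_j)+g(X_{j+1})\big),\qquad\mu=\max_{0\le m\le n}\norm{U_m}_p .
\]
Note that $\norm{U_n}_p\le\delta$. For $m\le n$ the Markov property gives
\[
U_m-\E(U_m\mid X_{m+1})=\E(U_n\mid X_1,\dots,X_{m+1})-\E(U_n\mid X_{m+1}),
\]
and the right side has norm at most $2\delta$. Reversibility gives $\E(U_{2m}\mid X_{m+1})=2\,\E(U_m\mid X_{m+1})$. Therefore
\[
\norm{U_{2m}}_p\ge2\norm{U_m}_p-4\delta .
\]
Let $\mu$ be attained at $m^*$, and take $m=\min\{m^*,n-m^*\}$. Then $2m\le n$, and $\norm{U_m}_p\ge\mu-\delta$ by stationarity and the triangle inequality. Hence $\mu\ge2(\mu-\delta)-4\delta$, that is, $\mu\le6\delta$.

Now let $K$ be positive. We use a Fourier argument known for independent variables from \cite{BLRS94}. By \eqref{eq:fourier},
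\[
\E\abs{g(X_1)+g(X_2)}^p-\E\abs{g(X_1)-g(X_2)}^p=\frac2{\kappa_p}\int_0^\infty\ip{\sin(sg)}{P\sin(sg)}\frac{\mathrm{d}s}{s^{1+p}}\ge0 .
\]
Since $2g(X_1)$ is the sum of the two variables on the left, $\norm{g}_p\le2\norm{U_1}_p\le12\delta$. From $Z_m=U_m+(g(X_1)-g(X_{m+1}))/2$ we obtain $\norm{Z_m}_p\le18\delta$ for $m\le n$. Cutting into blocks of length $n$ gives $\norm{Z_k}_p\le(18+k/n)\delta$ for all $k$. As $\E N^2\le2n^2$, it follows that $\norm{Z_N}_p\le(18+\sqrt2)\delta$. By \eqref{eq:WZ} and Lemma~\ref{lem:signs},
\[
n\,r_p(n,f)\le(1+\sqrt2)(18+\sqrt2)\,\delta\le50\,n\,e_p(S_n,f).\qedhere
\]
\end{proof}

We turn to the theorem. Since $a,b\ge1$, assumption \eqref{eq:ab} gives $\wt H\le bH$ and $H\le a\wt H$. By \eqref{eq:inverse}, the latter implies $\wt H^{-1}\le aH^{-1}$. The set $\cD$ does not depend on the kernel, so
\[
\wt J(s)\le b\,J\big(s\sqrt{a/b}\,\big).
\]
A change of variables in \eqref{eq:formula} yields $\wt r_p(n,f)^p\le b\,(a/b)^{p/2}\,r_p(n,f)^p$. This is \eqref{eq:main}, and \eqref{eq:mainfixed} follows by \eqref{eq:transfer}.

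It remains to prove sharpness. Let $G=\{-1,0,1\}$ and $f(x)=x$, and let $\pi$ give mass $\theta/2$ to each of $\pm1$, where $\theta\in(0,1)$. Let $Qu(x)=(u(x)+u(-x))/2$. For $0<\gamma\le\lambda\le1$ consider
\[
P=(1-\lambda)I+(\lambda-\gamma)Q+\gamma\,\E_\pi .
\]
This kernel is reversible, positive and uniformly ergodic. The operator $I-P$ has the eigenfunctions $1$, $x$ and $x^2-\theta$, with eigenvalues $0$, $\lambda$ and $\gamma$. The corresponding eigenvalues of $H$ are
\[
1,\qquad h_1=1+(n-1)\lambda,\qquad h_2=1+(n-1)\gamma .
\]
The functional $\Phi$ is convex and invariant under reflection of $w$, so it suffices to consider even $w$. For $1-w=c_0+c_1(x^2-\theta)$ we have
\[
\Phi(w)=c_0^2+h_2\,\theta(1-\theta)\,c_1^2+\frac{s^2\theta}{h_1}\,w(1)^2,\qquad c_0+(1-\theta)c_1+w(1)=1 .
\]
Minimizing with the Cauchy--Schwarz inequality gives
\[
J(s)=\Big(\rho+\frac{h_1}{\theta s^2}\Big)^{-1},\qquad\text{where}\quad\rho=1+\frac{1-\theta}{\theta h_2}.
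\]
By \eqref{eq:formula}, $r_p(n,f)^p=C_p\,\rho^{p/2-1}(\theta/h_1)^{p/2}$, where $C_p\in(0,\infty)$ depends only on $p$.

Choose $(\lambda,\gamma)=(1,\frac1{ab})$ and $(\wt\lambda,\wt\gamma)=(\frac1a,\frac1a)$. Then \eqref{eq:ab} holds, and
\[
\lim_{n\to\infty}\lim_{\theta\to0}\frac{\wt r_p(n,f)^p}{r_p(n,f)^p}=\lim_{n\to\infty}\Big(\frac{\wt h_2}{h_2}\Big)^{1-p/2}\Big(\frac{h_1}{\wt h_1}\Big)^{p/2}=b^{1-p/2}a^{p/2}.
\]
So the factor in \eqref{eq:main} cannot be reduced. Both kernels are positive, and \eqref{eq:transfer} gives $\wt e_p/e_p\ge\wt r_p/(250\,r_p)$. This proves the claim about \eqref{eq:mainfixed}.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}
(i) The measure $\pi=\pi K$ is symmetric, so $g=f$. The operator $P$ vanishes on odd functions. Hence $P^{1/2}$ vanishes on them too, and its range consists of even functions. Since $\sin(sf)$ is odd, we have $A'=0$ in \eqref{eq:AA}. For even $n$, Jensen's inequality for the spectral measure of $A$ gives
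\[
\E\cos(sZ_n)=\ip{1}{A^n1}\ge\ip{1}{A1}^n=\big(\E_\pi\cos(sf)\big)^n .
\]
The right side is the characteristic function of $Z_n$ under independent sampling. The claim follows from \eqref{eq:fourier}.

(ii) We have $P=\gamma\,\E_\pi+(1-\gamma)Q$, where $Q$ is the orthogonal projection onto the even functions, and $K(x,\cdot)\ge\gamma\pi$. This gives the stated properties of $K$.

The chain can be generated as follows. Split $\{1,\dots,n\}$ into blocks by starting a new block at each $j\ge2$ independently with probability $\gamma$. Draw independent $\zeta_1,\zeta_2,\dots$ from $\pi$, and put $X_j=\eps_j\zeta_k$ for $j$ in the $k$th block. Let $R_k$ be the sum of the signs in that block. Given the blocks and signs, $Z_n=\sum_kR_k\zeta_k$ has the law of $(\sum_k\abs{R_k}^\alpha)^{1/\alpha}\zeta_1$. Under independent sampling, $Z_n$ has the law of $n^{1/\alpha}\zeta_1$. Since $p<\alpha$, Jensen's inequality gives
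\[
\frac{e_p(S_n,f)}{e_p^{\rm iid}(S_n,f)}\le\Big(\frac1n\,\E\sum_k\abs{R_k}^\alpha\Big)^{1/\alpha}.
\]
We have $\E\sum_kR_k^2=n$, and the expected number of blocks is at most $1+n\gamma$. By H\"older's inequality, $\E\sum_k\abs{R_k}^\alpha\le n^{\alpha/2}(1+n\gamma)^{1-\alpha/2}$, and the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:onesided}}
We compare the error with the number
\[
\omega_n=\sup_{u\in\cD,\ u\ne0}\frac{-\ip{u}{gu}}{\ip{u}{Hu}},
\]
which is finite because $g$ is bounded below. Let $T$ be exponential with mean one and independent of all other variables.

\begin{lemma}\label{lem:omega}
Let $K$ be reversible, let $f\in L_1$ be bounded below, and let $n\ge2$. Then $W_n$ has the law of $T\xi$ for a random variable $\xi\ge-\omega_n$, and
\[
r_1(n,f)=2\,\E\max\{-\xi,0\}\le2\omega_n .
\]
If \eqref{eq:eta} holds, then
\begin{equation}\label{eq:atom}
r_1(n,f)\ge2\omega_n\,\Prob(\xi=-\omega_n)\ge\omega_n-\frac{\eta}{n-1}.
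\end{equation}
\end{lemma}

\begin{proof}
The operator $B=H^{-1/2}gH^{-1/2}$ is self-adjoint on $H^{1/2}\cD$, and the bottom of its spectrum is $-\omega_n$. Let $\xi$ be distributed according to the spectral measure of $B$ at the unit vector $1$. By \eqref{eq:resolvent}, $H^{1/2}\psi=(I+isB)^{-1}1$. Therefore
\[
\E e^{-isW_n}=\E_\pi(H^{1/2}\psi)=\E(1+is\xi)^{-1}=\E e^{-isT\xi}.
\]
Thus $\E\xi=\E W_n=0$ and $\E\abs{\xi}=r_1(n,f)$. This gives all claims except the last inequality.

Put $\eta'=\eta/(n-1)$. We may assume $\omega_n>\eta'$. If $v=H^{1/2}u$ with $u\in\cD$ is orthogonal to $1$, then $\E_\pi(u)=0$, and \eqref{eq:eta} gives
\[
\ip{v}{Bv}=\ip{u}{gu}\ge-\eta\,\cE(u)\ge-\eta'\norm{v}_2^2 .
\]
So the spectral subspace of $B$ for $[-\omega_n,-\eta')$ contains no nonzero vector orthogonal to $1$. It is therefore one-dimensional, and $-\omega_n$ is a simple eigenvalue. Choose $u\in\cD$ with $gu=-\omega_nHu$ and $\ip{u}{Hu}=1$, and let $c=\E_\pi(u)$. Then $\Prob(\xi=-\omega_n)=c^2$. Moreover $\E_\pi(gu^2)=-\omega_n$, $\E_\pi(gu)=-\omega_nc$ and $\E_\pi(g)=0$. Applying \eqref{eq:eta} to $u-c$, we obtain
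\[
-\omega_n+2\omega_nc^2=\E_\pi\big(g\,(u-c)^2\big)\ge-\eta\,\cE(u)\ge-\eta'.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:laplace}
Under the assumptions of Theorem~\ref{thm:onesided}, let $n\ge2$ and $t>0$ with $tn\omega_n<1$. Then
\[
\E e^{-t\wt Z_N}\le\E e^{-tZ_N}\le(1-tn\omega_n)^{-1}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and Lemma~\ref{lem:omega},
\[
\E e^{-tZ_N}\le\E e^{-tnW_n}=\E(1+tn\xi)^{-1}\le(1-tn\omega_n)^{-1}.
\]
For the first inequality put $h=e^{-tg/2}$, $M=z\,hPh$ and $\wt M=z\,h\wt Ph$. The functions $h$ and $gh$ are bounded, and $\wt M\le M$. For $y\in L_2$ let $u=hy\in\cD$. Then
\[
\ip{y}{My}=\norm{u}_2^2-\frac1n\ip{u}{Hu},\qquad\norm{y}_2^2=\E_\pi(e^{tg}u^2)\ge\norm{u}_2^2-t\omega_n\ip{u}{Hu}.
\]
With $c=1/n-t\omega_n>0$ this gives
\[
\norm{y}_2^2-\ip{y}{My}\ge c\ip{u}{Hu}\ge c\norm{u}_2^2\ge c\ip{y}{My}.
\]
Hence $\wt M\le M\le(1+c)^{-1}I$. Since $M$ preserves nonnegative functions, $\abs{\ip{y}{My}}\le\ip{\abs{y}}{M\abs{y}}$, and likewise for $\wt M$. So both operators have norm less than one. Therefore
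\[
\E e^{-tZ_N}=\frac1n\sum_{k\ge0}\ip{h}{M^kh}=\frac1n\ip{h}{(I-M)^{-1}h},
\]
and the same holds with tildes. Now apply \eqref{eq:inverse}.
\end{proof}

We prove (i). Since $H\le\wt H$ and $\omega_n\ge0$, we have $\wt\omega_n\le\omega_n$. By Lemma~\ref{lem:omega},
\[
\wt r_1(n,f)\le2\wt\omega_n\le2\omega_n\le2\,r_1(n,f)+\frac{2\eta}{n-1}.
\]
The bound for $\wt e_1$ follows from \eqref{eq:transfer}.

We prove (ii). The variable $N$ is independent of the chains, $N/n\to T$ in distribution, and $d_k/d_n\to\tau^{1/\alpha}$ whenever $k/n\to\tau>0$. Hence, in distribution,
\begin{equation}\label{eq:limit}
Z_N/d_n\to\sigma T^{1/\alpha}Y,\qquad\wt Z_N/d_n\to\wt\sigma T^{1/\alpha}Y .
\end{equation}

Next we show that $n\omega_n=O(d_n)$. The sequence $Z_N/d_n$ is tight, so its characteristic functions are equicontinuous at zero. By Lemma~\ref{lem:signs} the same is true for the symmetric variables $Z_N'/d_n$, which are therefore tight. By the second inequality in \eqref{eq:khintchine}, $V/d_n$ is tight. Since $nW_n$ has conditional mean $Z_N$ and conditional variance $V^2$, Chebyshev's inequality shows that $nW_n/d_n$ is tight. On the other hand, if $\omega_n>2\eta/(n-1)$, then \eqref{eq:atom} gives
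\[
\Prob(W_n\le-\omega_n)\ge\Prob(T\ge1)\,\Prob(\xi=-\omega_n)\ge\frac1{4e}.
\]
As $d_n\to\infty$, there is a $C\in(0,\infty)$ with $n\omega_n\le Cd_n$ for all $n\ge2$.

Fix $s\in(0,1/(2C))$. By Lemma~\ref{lem:laplace} with $t=2s/d_n$, the variables $\exp(-sZ_N/d_n)$ have bounded second moments. By \eqref{eq:limit} their means converge to $\E\exp(T\sigma^\alpha s^\alpha)$, and this limit is finite. Fatou's lemma and Lemma~\ref{lem:laplace} with $t=s/d_n$ give
\[
\E\exp(T\wt\sigma^\alpha s^\alpha)\le\liminf_{n\to\infty}\E e^{-s\wt Z_N/d_n}\le\E\exp(T\sigma^\alpha s^\alpha)<\infty .
\]
Hence $\wt\sigma\le\sigma$.\qed

\appendix
\section{Three standard facts}

For $p\in(0,2)$ let $\kappa_p=\int_0^\infty(1-\cos t)\,t^{-1-p}\dint t$. By scaling and Tonelli's theorem, every real random variable $Z$ satisfies
\begin{equation}\label{eq:fourier}
\E\abs{Z}^p=\frac1{\kappa_p}\int_0^\infty\big(1-\E\cos(sZ)\big)\frac{\mathrm{d}s}{s^{1+p}} .
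\end{equation}

For bounded self-adjoint operators $F_1,F_2$ and $c>0$,
\begin{equation}\label{eq:inverse}
cI\le F_1\le F_2\quad\Longrightarrow\quad F_2^{-1}\le F_1^{-1}.
\end{equation}
This follows from $\ip{y}{F_k^{-1}y}=\sup_u\{2\ip{y}{u}-\ip{u}{F_ku}\}$.

For real $x_1,\dots,x_k$ with $v=(\sum_jx_j^2)^{1/2}$, and independent symmetric signs $\eps_j$,
\begin{equation}\label{eq:khintchine}
\E\Big|\sum_j\eps_jx_j\Big|\ge\frac{v}{\sqrt2},\qquad\Prob\Big(\Big|\sum_j\eps_jx_j\Big|\ge\frac v2\Big)\ge\frac3{16}.
\end{equation}
The first bound is Khintchine's inequality with the constant of Szarek \cite{Sz76}. The second follows from the Paley--Zygmund inequality, since the fourth moment of the sum is at most $3v^4$.

\end{document}
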